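# AN ELEMENTARY PROOF OF THE MINIMAX TILTING THEOREM FOR THE TRUNCATED MULTIVARIATE STUDENT-t DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short calculus proof of the parameter selection theorem of Botev and L'Ecuyer for the Student-t distribution with $\nu\ge1$ degrees of freedom under full-rank linear constraints $\mathbf l\le C\mathbf X\le\mathbf u$, where $\mathbf l<\mathbf u$. The log-likelihood ratio has a unique saddle point, which is also the unique solution of their convex program. The proof rests on completing a square, and uses neither Prékopa's theorem nor a minimax theorem. It also shows that the saddle point lies in the interior of the constraint region.

## 1 INTRODUCTION

Let $\mathbf X$ be a standard $d$-dimensional Student-t vector with $\nu$ degrees of freedom, let $C$ be an invertible $d\times d$ matrix, and suppose that $-\infty\le l_k<u_k\le\infty$ for each $k$. Botev and L'Ecuyer (2015) estimate
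$$\ell=\mathbb P(\mathbf l\le C\mathbf X\le\mathbf u),$$
and sample from the associated conditional law, by exponentially tilting the sequential proposal of Genz (2004). They choose the tilt that minimizes the supremum of the log-likelihood ratio $\psi$. Their Theorem 3.1 states that, for $\nu\ge1$, this saddle-point problem has a unique solution, which can be computed from a convex program.

Our aim is a simple and complete proof of that theorem. The original argument obtains the concavity of $\psi$ in the sample point from the theorem of Prékopa (1973) on log-concave marginals. It then checks convexity in the tilt and exchanges the infimum with the supremum. Since neither domain is compact, the exchange needs a further argument, as do attainment and uniqueness. These arguments are not given there.

The Gaussian counterpart of the theorem is Lemma 3.1 of Botev (2017). Cao and Katzfuss (2023, Proposition 4) state it in other coordinates, with the solution given by $\nabla\psi=\mathbf 0$. The Student method is studied further by Botev and Chen (2022). We have not examined that chapter, and our comparisons are with the 2015 proof.

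The key step here is to measure the tilt from the sample point. This separates from $\psi$ a negative quadratic term. After minimizing over the tilt, we are left with a strictly concave function that tends to $-\infty$ both at infinity and at the boundary of the region. Its maximizer is therefore unique and interior, and the chain rule turns it into the saddle point. No exchange of infimum and supremum has to be justified separately.

Several ingredients are not ours. Convexity in the tilt is the cumulant argument of the original proof, and the idea of minimizing over the tilt first is already present in the original convex program. The concavity of $\ln[\Phi(b)-\Phi(a)]$ is classical (Pratt 1981, Burridge 1981), and we check it from its $2\times2$ Hessian. The chain-rule step is the usual envelope argument; see Danskin (1967). Our contribution is the shift and the resulting bound, which give existence, uniqueness and interiority together.

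Section 2 sets up the two programs. Section 3 states the theorem and a consequence for the gradient equations, and Section 4 gives two examples that delimit the statement. The proof is in Appendix A.

## 2 THE TILTED LIKELIHOOD RATIO

Write $\phi$ and $\Phi$ for the standard normal density and cdf, and $\mathsf{TN}_{(a,b)}(\lambda,1)$ for the $\mathsf N(\lambda,1)$ law conditioned on $(a,b)$. Let $L$ be the lower triangular Cholesky factor of $CC^\top$. Then $C\mathbf X$ has the law of $\sqrt\nu L\mathbf Z/R$, with $R\sim\chi_\nu$ and $\mathbf Z\sim\mathsf N(\mathbf 0,I_d)$ independent.

We treat the radial variable as coordinate number zero, and write the sample point and the tilt as
$$\mathbf w=(w_0,\dots,w_d)=(r,\mathbf z),\qquad \boldsymbol\theta=(\theta_0,\dots,\theta_d)=(\eta,\boldsymbol\mu).$$
Throughout, $r>0$. Put $\tilde l_0=0$, $\tilde u_0=\infty$ and, for $k\ge1$,
$$\tilde l_k=\frac{r\,l_k/\sqrt\nu-\sum_{i=1}^{k-1}L_{ki}z_i}{L_{kk}},\qquad \tilde u_k=\frac{r\,u_k/\sqrt\nu-\sum_{i=1}^{k-1}L_{ki}z_i}{L_{kk}}.$$
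Each endpoint is either identically infinite or linear in $\mathbf w$, and $\tilde l_k<\tilde u_k$. The constraint region and its interior are
$$\mathscr R=\{\mathbf w: r>0,\ \tilde l_k\le w_k\le\tilde u_k\text{ for all }k\},\qquad \mathscr R^\circ=\{\mathbf w:\tilde l_k<w_k<\tilde u_k\text{ for all }k\}.$$
The set $\mathscr R^\circ$ is open and convex. It is nonempty because its coordinates can be chosen one after another.

The proposal draws $w_0,\dots,w_d$ in turn, with $w_k$ from $\mathsf{TN}_{(\tilde l_k,\tilde u_k)}(\theta_k,1)$. Its log-likelihood ratio is the smooth function
$$\psi(\mathbf w;\boldsymbol\theta)=c+(\nu-1)\ln r+\sum_{k=0}^d\Big\{\frac{\theta_k^2}{2}-\theta_kw_k+\ln\big[\Phi(\tilde u_k-\theta_k)-\Phi(\tilde l_k-\theta_k)\big]\Big\},\tag{1}$$
where $c$ is a constant. Programs (5) and (6) of Botev and L'Ecuyer (2015) are, respectively,
$$\inf_{\boldsymbol\theta\in\mathbb R^{d+1}}\ \sup_{\mathbf w\in\mathscr R}\ \psi(\mathbf w;\boldsymbol\theta)\tag{2}$$
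and
$$\max_{\mathbf w,\boldsymbol\theta}\ \psi(\mathbf w;\boldsymbol\theta)\quad\text{subject to}\quad\nabla_{\boldsymbol\theta}\psi=\mathbf 0,\quad\mathbf w\in\mathscr R.\tag{3}$$
A solution of the saddle-point program (2) is a saddle point, that is, a pair $(\mathbf w^*,\boldsymbol\theta^*)\in\mathscr R\times\mathbb R^{d+1}$ such that
$$\psi(\mathbf w;\boldsymbol\theta^*)\le\psi(\mathbf w^*;\boldsymbol\theta^*)\le\psi(\mathbf w^*;\boldsymbol\theta)\qquad\text{for all }\mathbf w\in\mathscr R,\ \boldsymbol\theta\in\mathbb R^{d+1}.\tag{4}$$

## 3 SELECTING THE TILT BY COMPLETING THE SQUARE

### 3.1 The Saddle Point

For $-\infty\le a<b\le\infty$ and $\lambda\in\mathbb R$, define
$$K(a,b;\lambda)=\ln\int_a^b\phi(s)\,\mathrm e^{\lambda s}\,\mathrm ds=\frac{\lambda^2}{2}+\ln\big[\Phi(b-\lambda)-\Phi(a-\lambda)\big].$$
Let $a_k=\tilde l_k-w_k$ and $b_k=\tilde u_k-w_k$, so that $\mathbf w\in\mathscr R^\circ$ exactly when $a_k<0<b_k$ for all $k$. Substituting $\boldsymbol\theta=\mathbf w+\boldsymbol\lambda$ in (1), and using $\theta_k^2/2-\theta_kw_k=\lambda_k^2/2-w_k^2/2$, gives
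$$\psi(\mathbf w;\mathbf w+\boldsymbol\lambda)=c+(\nu-1)\ln r-\frac{\|\mathbf w\|^2}{2}+\sum_{k=0}^dK(a_k,b_k;\lambda_k).\tag{5}$$
Appendix A derives the theorem from this identity.

**Theorem 3.1 (Unique Saddle Point).** *Let $\nu\ge1$, let $C$ be invertible, and let $l_k<u_k$ for all $k$, with infinite bounds allowed.*

1. *Program (3) is a convex program: its constraints force $\mathbf w\in\mathscr R^\circ$ and determine $\boldsymbol\theta$ as a function of $\mathbf w$, and what remains is the maximization of a strictly concave function over $\mathscr R^\circ$.*
2. *Program (3) has a unique solution $(\mathbf w^*,\boldsymbol\theta^*)$.*
3. *This pair is the unique saddle point of (2). The value of (2) is $\psi(\mathbf w^*;\boldsymbol\theta^*)$, and $\boldsymbol\theta^*$ is the only tilt that attains it.*

### 3.2 The Gradient Equations

Botev and L'Ecuyer (2015) first solve $\nabla\psi=\mathbf 0$, and turn to a constrained solver if the root falls outside $\mathscr R$. This never happened in their experiments. For an exact root it cannot happen.

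**Corollary 3.1 (Feasibility of the Root).** *Under the assumptions of Theorem 3.1, the system $\nabla\psi=\mathbf 0$ in all $2d+2$ variables has exactly one solution with $r>0$, namely $(\mathbf w^*,\boldsymbol\theta^*)$.*

Indeed, Step 3 of Appendix A shows that this pair is a root. Conversely, any root has $\mathbf w\in\mathscr R^\circ$ by Step 1, so it is a saddle point by Step 3.

## 4 TWO EXAMPLES

**Example 4.1 (The Meaning of Uniqueness).** No endpoint depends on $z_d$, so $\partial\psi/\partial z_d=-\mu_d$ and $\mu_d^*=0$. Hence $\psi(\cdot\,;\boldsymbol\theta^*)$ is constant in $z_d$, and the inner supremum in (2) always has many maximizers. Uniqueness of the pair must therefore be understood in the sense of (4), whose second inequality fixes $z_d^*$.

**Example 4.2 (Fewer Than One Degree of Freedom).** Take $d=1$, $l_1=0$, $u_1=\infty$ and $0<\nu<1$. Then $\tilde l_1=0$, and the term $(\nu-1)\ln r$ sends $\psi$ to $+\infty$ as $r\downarrow0$, whatever the tilt. No saddle point exists, so the assumption $\nu\ge1$ cannot be dropped.

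## 5 CONCLUDING REMARKS

For $\nu\ge1$, the parameter selection theorem reduces to identity (5) and three elementary properties of a one-dimensional Gaussian integral. The Student law enters only through the coordinate $k=0$ and the term $(\nu-1)\ln r$. Deleting both, and fixing $r=\sqrt\nu$ in the endpoints, gives the same proof for the Gaussian problem with an invertible constraint matrix. Corollary 3.1 concerns exact roots, and we make no claim about the convergence of any particular root-finding routine.

## APPENDIX A: PROOF OF THEOREM 3.1

**Lemma A.1.** *The function $K$ has the following properties.*

(i) *For fixed $\lambda$, it is jointly concave in those of the endpoints $a<b$ that are finite.*

(ii) *We have $\partial_\lambda^2K>0$, and the equation $\partial_\lambda K=0$ has a root if and only if $a<0<b$.*

(iii) *If $a<0<b$, then $\min_\lambda K\le\min\{0,\ 1+\ln|a|,\ 1+\ln b\}$, where $\ln\infty=\infty$.*

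*Proof.* (i) By translation we may take $\lambda=0$. Put
$$p=\frac{\phi(a)}{\Phi(b)-\Phi(a)},\qquad q=\frac{\phi(b)}{\Phi(b)-\Phi(a)}.$$
Then $m=p-q$ is the mean of $\mathsf{TN}_{(a,b)}(0,1)$, so $a<m<b$. Since $\phi'(s)=-s\phi(s)$, we have $K_{aa}=-p(p-a)$, $K_{bb}=-q(q+b)$ and $K_{ab}=pq$. The Hessian form in the direction $(\alpha,\beta)$ is therefore
$$-p\,(m-a)\,\alpha^2-q\,(b-m)\,\beta^2-pq\,(\alpha-\beta)^2\le0.$$
If $a$ or $b$ is infinite, the corresponding $p$ or $q$ is zero and the terms containing it are absent.

(ii) The derivatives $\partial_\lambda K$ and $\partial^2_\lambda K$ are the mean and variance of $\mathsf{TN}_{(a,b)}(\lambda,1)$. The variance is positive. The mean lies in $(a,b)$, so it can vanish only if $a<0<b$. In that case the interval contains points of both signs, so $K\to\infty$ as $\lambda\to\pm\infty$, and $K$ has a minimum.

(iii) At $\lambda=0$ we have $K\le0$. If $b$ is finite, take $\lambda=1/b$ and use $\phi\le1$ to get $\mathrm e^K\le\int_{-\infty}^b\mathrm e^{s/b}\,\mathrm ds=\mathrm e\,b$. The bound for $a$ is symmetric. ∎

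**Step 1: (3) is a convex program.** By (5) and (ii), the Hessian of $\psi$ in $\boldsymbol\theta$ is diagonal and positive definite, and $\nabla_{\boldsymbol\theta}\psi=\mathbf 0$ is solvable exactly when $\mathbf w\in\mathscr R^\circ$. The solution $\boldsymbol\theta(\mathbf w)$ is then the unique minimizer of $\psi(\mathbf w;\cdot)$, and it is smooth by the implicit function theorem. So (3) is the maximization over $\mathscr R^\circ$ of the smooth function
$$G(\mathbf w)=\psi(\mathbf w;\boldsymbol\theta(\mathbf w))=c+(\nu-1)\ln r-\frac{\|\mathbf w\|^2}{2}+\sum_{k=0}^d\min_\lambda K(a_k,b_k;\lambda).$$
By (i), each summand is a minimum of concave functions of $\mathbf w$, and hence is concave. So is $(\nu-1)\ln r$, because $\nu\ge1$. The quadratic term makes $G$ strictly concave.

**Step 2: (3) has a unique solution.** Let $\delta(\mathbf w)$ be the smallest of the numbers $|a_k|$ and $b_k$, $0\le k\le d$. By (iii) and $\ln r\le\|\mathbf w\|$,
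$$G(\mathbf w)\le c+(\nu-1)\|\mathbf w\|-\frac{\|\mathbf w\|^2}{2}+\min\{0,\ 1+\ln\delta(\mathbf w)\}.$$
On any superlevel set of $G$, this bounds $\|\mathbf w\|$ from above and $\delta(\mathbf w)$ away from zero. Such a set therefore lies in a compact subset of $\mathscr R^\circ$. Hence $G$ attains its maximum at some $\mathbf w^*\in\mathscr R^\circ$, which is unique by strict concavity. Put $\boldsymbol\theta^*=\boldsymbol\theta(\mathbf w^*)$ and $\psi^*=\psi(\mathbf w^*;\boldsymbol\theta^*)$.

**Step 3: this solution is the unique saddle point.** Since $\nabla_{\boldsymbol\theta}\psi(\mathbf w^*;\boldsymbol\theta^*)=\mathbf 0$, the chain rule gives
$$\nabla_{\mathbf w}\psi(\mathbf w^*;\boldsymbol\theta^*)=\nabla G(\mathbf w^*)=\mathbf 0.$$
The function $\psi$ is concave in $\mathbf w$ by (1), (i) and $\nu\ge1$, and it is strictly convex in $\boldsymbol\theta$ by Step 1. So every zero of $\nabla\psi$ with $\mathbf w\in\mathscr R$, and in particular $(\mathbf w^*,\boldsymbol\theta^*)$, satisfies (4). For $\boldsymbol\theta\ne\boldsymbol\theta^*$,
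$$\sup_{\mathbf w\in\mathscr R}\psi(\mathbf w;\boldsymbol\theta)\ge\psi(\mathbf w^*;\boldsymbol\theta)>\psi^*=\sup_{\mathbf w\in\mathscr R}\psi(\mathbf w;\boldsymbol\theta^*).$$
Thus (2) has value $\psi^*$, attained only by $\boldsymbol\theta^*$.

Finally, let $(\mathbf w,\boldsymbol\theta)$ be any saddle point. Then $\boldsymbol\theta$ minimizes $\psi(\mathbf w;\cdot)$, so the pair is feasible for (3). Moreover, $\psi(\mathbf w;\boldsymbol\theta)\ge\psi(\mathbf w^*;\boldsymbol\theta)\ge\psi^*$. The pair therefore solves (3), and equals $(\mathbf w^*,\boldsymbol\theta^*)$ by Step 2. ∎
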